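\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\m}{\mathcal}
\newcommand{\Vin}{V_{\mathrm{in}}}
\newcommand{\Vout}{V_{\mathrm{out}}}
\newcommand{\pre}{\mathrm{par}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sym}{\mathfrak{s}}
\newcommand{\nm}[1]{\langle #1\rangle^{\rho}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Realizability of a Prescribed Affine Symmetry\\ Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vla\v{c}i\'{c} and B\"olcskei showed that regular neural networks are identifiable up to the affine symmetries of their nonlinearity exactly when the nonlinearity satisfies a null-net condition. They asked whether a prescribed relation is an affine symmetry of some nonlinearity, and whether that nonlinearity can be chosen to satisfy the null-net condition. We prove that no algorithm answers either question. This holds already for a single two-scale relation $\rho(t)=\sum_{k\in K}a_k\,\rho((t+k)/m)$, where the integer $m$ and the finite set $K\subset\Z$ are suitably fixed and the input is the list of rational coefficients $a_k$. For two-scale relations with any integer $m\geq2$ and any real coefficients, we show that the two questions have the same answer, and we characterize it by the growth of explicit products of polynomials. We then encode an arbitrary recursively enumerable set in a one-parameter family of such relations. Parameters in the set give an affine symmetry of a nonlinearity whose regular networks are identifiable at all depths. The other positive integer parameters give an equation with no nonzero continuous solution. The undecidability persists when nonlinearities are required to be $C^r$, for every finite $r$.
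\end{abstract}

\section{Introduction}

\subsection{Background and previous work}

The identifiability problem asks to what extent the function computed by a neural network determines its architecture and parameters. For networks with one hidden layer, the answer depends on the linear relations among the functions $\rho(\beta\,\cdot+\gamma)$, where $\rho$ is the nonlinearity \cite{Sussmann,ASM}. Fefferman \cite{Fefferman} treated deep $\tanh$ networks under genericity assumptions, and \cite{VB0} removed such assumptions for a specially constructed family of nonlinearities.

A theory for arbitrary nonlinearities was developed by Vla\v{c}i\'{c} and B\"olcskei \cite{VB}. They call the minimal linear relations affine symmetries, and they show that these explain all coincidences between regular networks if and only if $\rho$ satisfies the \emph{null-net condition}. They verify this condition for a class of meromorphic nonlinearities containing $\tanh$.

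The theory allows symmetries of any shape, so one would like to know which shapes occur. In \cite[Sec.~III-E]{VB}, its authors pose two questions, which they expect to be difficult. Given real numbers $\zeta$ and $(\alpha_s,\beta_s,\gamma_s)$, is
\begin{equation}\label{eq:general}
\sum_{s\in\m I}\alpha_s\,\rho(\beta_st+\gamma_s)=\zeta,\qquad t\in\R,
\end{equation}
an affine symmetry of some nonlinearity? Is it an affine symmetry of a nonlinearity satisfying the null-net condition? Their partial answer \cite[Prop.~3]{VB} is positive and concerns pure translations: all $\beta_s$ equal $1$, the $\gamma_s$ are consecutive integers, and $\zeta$ is not prescribed. We show that no such result can be extended to an effective classification, because both questions are undecidable.

More recent work treats identifiability for the ReLU \cite{ZB,GM} and for generic polynomial nonlinearities \cite{KMMM}. There the nonlinearity is given, rather than the symmetry. Equations of the form \eqref{eq:general} have also been studied in their own right. Liouville theorems for bounded solutions of averaging equations, which go back to Derfel, can be found in \cite{BDM}, and continuous solutions of certain equations without shifts are constructed in \cite{AA}. We are not aware of a published result on the second question that goes beyond \cite[Prop.~3]{VB}, or of a published lower bound for either question.

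\subsection{Two-scale relations}

We work with relations of the form
\begin{equation}\label{eq:twoscale}
\rho(t)=\sum_{k\in K}a_k\,\rho\Big(\frac{t+k}{m}\Big),\qquad t\in\R,
\end{equation}
where $m\geq2$ is an integer, $K\subset\Z$ is finite and nonempty, and the $a_k$ are nonzero reals. Such a relation replaces one neuron by several neurons whose incoming weights are $m$ times smaller. This is the opposite direction to the refinement equations of wavelet theory \cite{DL}. Classical instances are the Kubert identities \cite{Milnor}, in which $K=\{0,\dots,m-1\}$ and all $a_k$ are equal.

We impose no condition on the growth or the support of $\rho$. Continuity alone is already an obstruction. For example, iterating $\rho(t)=\alpha\rho(t/2)$ gives
\[
\rho(t)-\rho(t')=\alpha^n\big(\rho(2^{-n}t)-\rho(2^{-n}t')\big),
\]
so every continuous solution is constant if $|\alpha|\leq1$. If $|\alpha|>1$, any continuous function on $[1,2]$ vanishing at both endpoints extends to a continuous solution. When there are several terms, different branches of the iteration can reach the same point and cancel. We will use these cancellations to carry out computations.

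\subsection{Formalizing the realization questions}

We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, and $\bm1$ for the constant function $1$. Linear independence always refers to indexed families. The next three definitions are from \cite{VB}, specialized to scalar outputs.

\begin{definition}[Nonlinearity and affine symmetry]\label{def:sym}
A \emph{nonlinearity} is a continuous function $\rho:\R\to\R$ that is not affine. A collection $(\zeta,\{(\alpha_s,\beta_s,\gamma_s)\}_{s\in\m I})$, with $\m I$ finite and nonempty, is an \emph{affine symmetry} of $\rho$ if \eqref{eq:general} holds and is minimal. Minimality means that, for every $\m I'\subsetneq\m I$, the functions $\bm1$ and $\rho(\beta_s\cdot+\gamma_s)$, $s\in\m I'$, are linearly independent.
\end{definition}

\begin{definition}[Networks and their maps]
A \emph{network} is a finite directed acyclic graph with node set $V$, together with the following data. The nodes without parents form the input set $\Vin$. Each edge $(v,u)$ has a nonzero real weight $\omega_{uv}$, and each $u\in V\setminus\Vin$ has a real bias $\theta_u$. There are also an output set $\Vout\subset V\setminus\Vin$ and real output scalars $\lambda$ and $\lambda_u$, $u\in\Vout$. The \emph{node map} $\nm{v}:\R^{\Vin}\to\R$ of an input node $v$ is the corresponding coordinate. For the other nodes,
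\[
\nm{u}=\rho\Big(\theta_u+\sum_{v\in\pre(u)}\omega_{uv}\nm{v}\Big),
\]
where $\pre(u)$ is the set of parents of $u$. The \emph{output map} is $\lambda+\sum_{u\in\Vout}\lambda_u\nm{u}$.
\end{definition}

\begin{definition}[Regularity and the null-net condition]\label{def:reg}
Call a nonempty set $U$ of non-input nodes \emph{aligned} if its nodes have the same parent set $P$ and $\omega_{uv}=\beta_u\kappa_v$, for $u\in U$ and $v\in P$, with nonzero reals $\beta_u,\kappa_v$. A network is \emph{reducible} if, for some such $U$ and $\beta_u$, there is an affine symmetry $(\zeta,\{(\alpha_u,\beta_u,\theta_u)\}_{u\in U})$ of $\rho$ with all $\alpha_u\neq0$. It is \emph{regular} if it is not reducible, all $\lambda_u$ are nonzero, and every non-input node is an output node or has a directed path to one. The nonlinearity $\rho$ satisfies the \emph{null-net condition} if no regular network with at least one non-input node has output map zero.
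\end{definition}

In the terminology of \cite{VB}, this is the general null-net condition on every input set. By \cite[Thms.~1 and 2]{VB}, it implies that two regular networks with the same input set and output map are connected by finitely many substitutions of affine symmetries of $\rho$. This explains the second term in the next definition. Our proofs do not use these two theorems.

\begin{definition}[Realizability]
A collection $(\zeta,\{(\alpha_s,\beta_s,\gamma_s)\}_{s\in\m I})$ is \emph{realizable} if it is an affine symmetry of some nonlinearity. It is \emph{identifiably realizable} if it is an affine symmetry of some nonlinearity satisfying the null-net condition.
\end{definition}

Let $\m P=\R[z,z^{-1}]$. The support of $q=\sum_jq_jz^j\in\m P$ is $\{j:q_j\neq0\}$, and $\|q\|_1=\sum_j|q_j|$. We record the coefficients of \eqref{eq:twoscale} in the \emph{mask} $a(z)=\sum_{k\in K}a_kz^k$. Thus a mask is a nonzero element of $\m P$, and the collection describing \eqref{eq:twoscale} is
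\[
\sym(m,a)=\big(0,\ \{(-1,1,0)\}\cup\{(a_k,1/m,k/m)\}_{k\in K}\big).
\]

\section{Main results}

\subsection{A criterion for two-scale relations}

Our first theorem answers both realization questions for \eqref{eq:twoscale}.

\begin{theorem}[Realization criterion]\label{thm:criterion}
Let $m\geq2$ be an integer and let $a$ be a mask with support $K$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\sym(m,a)$ is realizable.
\item $\sym(m,a)$ is identifiably realizable.
\item Every nonzero $c\in\m P$ with support contained in $K$ satisfies
\begin{equation}\label{eq:criterion}
\limsup_{n\to\infty}\big\|c(z)\,a(z^m)\,a(z^{m^2})\cdots a(z^{m^n})\big\|_1^{1/n}>1.
\end{equation}
\end{enumerate}
\end{theorem}

If the elements of $K$ are distinct modulo $m$, the norm in \eqref{eq:criterion} equals $\|c\|_1\|a\|_1^n$, and the criterion reads $\sum_k|a_k|>1$. In general, cancellation matters. Take $m=2$ and $a=\frac12(1-z+z^2)$, and put $q=1+z+z^2$. Then
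\[
a(z)a(z^2)\cdots a(z^{2^{n-1}})=2^{-n}q(z^{2^n})/q(z).
\]
This polynomial has degree less than $2^{n+1}$, and the Taylor coefficients of $1/q$ are bounded, so its norm is bounded in $n$. Hence $\sym(2,a)$ is not realizable, although $\sum_k|a_k|=3/2$.

\subsection{Undecidability}

The criterion can express membership in any recursively enumerable set.

\begin{theorem}[Universality]\label{thm:universal}
Let $H\subset\N$ be recursively enumerable and let $r\in\N_0$. There exist an integer $m\geq2$, a finite set $K\subset\Z$, and masks $a^{p}$, $p\in\N$, with support $K$, whose coefficients are rational functions of $p$ over $\Q$, such that the following hold.
\begin{enumerate}[(i)]
\item If $p\in H$, then $\sym(m,a^p)$ is an affine symmetry of a $C^r$ nonlinearity satisfying the null-net condition.
\item If $p\notin H$, then the only $C^r$ solution of \eqref{eq:twoscale} with mask $a^p$ is the zero function.
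\end{enumerate}
\end{theorem}

\begin{theorem}[Undecidability]\label{thm:undecidable}
There exist an integer $m\geq2$ and a finite set $K\subset\Z$ for which the following problem is undecidable: given a rational mask $a$ with support $K$, is $\sym(m,a)$ realizable? More precisely, this problem is many-one equivalent to the halting problem. Moreover, the real masks with support $K$ for which $\sym(m,a)$ is realizable do not form a semialgebraic subset of $\R^K$. The same statements hold for identifiable realizability.
\end{theorem}

In Theorem \ref{thm:undecidable}, the number of neurons in the symmetry is fixed, as are their incoming weights and biases. By Theorem \ref{thm:universal}(ii), the undecidability does not come from the minimality requirement in Definition \ref{def:sym}. It also remains for every class of functions that lies between the $C^r$ nonlinearities satisfying the null-net condition and all nonzero $C^r$ functions.

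We note two limits of these results. First, our values of $m$ are large, and we do not know whether the case $m=2$ is decidable. Second, every $C^\infty$ solution of \eqref{eq:twoscale} is a polynomial (see Section \ref{sec:growth}). The meromorphic nonlinearities of \cite{VB} therefore cannot realize two-scale relations, and we do not settle the realization questions restricted to smooth or analytic nonlinearities.

\subsection{The methods and their sources}

Iterating \eqref{eq:twoscale} leads to products of finitely many matrices, as it does for refinement equations \cite{DL}. The growth of the sum of the norms of these products is measured by the mean spectral radius \cite{Jia,Wang,Protasov}, and Lemma \ref{lem:filtration} below is in the spirit of that theory. We build solutions by summing the powers of a right inverse, a standard source of eigenfunctions of transfer operators \cite{Baladi}. We arrange for this right inverse to omit one block of digits. The solutions are then smooth on a dense open set, and we can determine all linear relations among their values at generic points.

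The null-net condition follows by a Baire category argument and a dimension count, which replace the pole analysis of \cite{Fefferman,VB}. Related counts appear in the work of Le Gal on generic smooth functions \cite{LeGal} and of Sontag on identification from finitely many experiments \cite{Sontag}. Here they have to be carried out within the solution space of \eqref{eq:twoscale}.

Undecidability of a growth question for matrix products was proved by Blondel and Tsitsiklis \cite{BT}. The closest precursor of our reduction is Kiefer's theorem \cite{Kiefer} that one cannot decide whether the total variation distance of two hidden Markov models exceeds a given threshold. We borrow his idea of comparing a sum of absolute values with a signed sum that can be computed exactly. The evaluation of polynomials by weighted automata is classical \cite{SS}. The additional difficulty here is that the matrices of a scalar mask cannot be prescribed freely: placing an automaton in a mask creates many unwanted transitions. We choose the exponents so that these transitions obey an exact renewal equation, and we compensate for them in advance.

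\subsection{Organization of the paper}

Section \ref{sec:growth} proves that the criterion is necessary. Section \ref{sec:generic} gives conditions under which a generic element of a function space satisfies the null-net condition. Section \ref{sec:solutions} verifies them for a space of solutions of \eqref{eq:twoscale} and proves Theorem \ref{thm:criterion}. Section \ref{sec:encoding} proves Theorems \ref{thm:universal} and \ref{thm:undecidable}. Three auxiliary lemmas are proved in the Appendix.

\section{Slow growth and the necessity of the criterion}\label{sec:growth}

\subsection{The slow ideal of a mask}

Fix $m\geq2$ and a mask $a$ with support $K$. Set
\[
(Tf)(t)=\sum_{k\in K}a_kf\Big(\frac{t+k}m\Big),\qquad (q\cdot f)(t)=\sum_jq_jf(t+j)\quad(q\in\m P),
\]
so that \eqref{eq:twoscale} reads $T\rho=\rho$. Let $a^{[n]}(z)=a(z)a(z^m)\cdots a(z^{m^{n-1}})$, with $a^{[0]}=1$. By induction, $(T^nf)(t)=\sum_ka^{[n]}_kf((t+k)/m^n)$. Sorting exponents modulo $m^n$ defines linear maps $A_{n,w}:\m P\to\m P$ by
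\[
q(z)\,a^{[n]}(z)=\sum_{w=0}^{m^n-1}z^w\,(A_{n,w}q)(z^{m^n}).
\]
We write $A_d=A_{1,d}$. If $w=d_1+d_2m+\dots+d_nm^{n-1}$ with digits $0\leq d_i<m$, then $A_{n,w}=A_{d_n}\cdots A_{d_1}$. The definitions give
\begin{align}
\|q\,a^{[n+l]}\|_1&=\sum_w\|(A_{n,w}q)\,a^{[l]}\|_1,\label{eq:split}\\
(q\cdot T^nf)(t)&=\sum_w\big((A_{n,w}q)\cdot f\big)\Big(\frac{t+w}{m^n}\Big).\label{eq:transfer}
\end{align}

\begin{definition}[Slow ideal]
The \emph{slow ideal} of $a$ is
\[
\m S=\Big\{q\in\m P:\ \limsup_{n\to\infty}\|q\,a^{[n]}\|_1^{1/n}\leq1\Big\}.
\]
\end{definition}

This is an ideal of $\m P$ because $\|\cdot\|_1$ is submultiplicative. By \eqref{eq:split}, it is invariant under every $A_d$. Writing $c(z)=\sum_{d=0}^{m-1}z^dc^{(d)}(z^m)$, we have $\|c(z)a^{[n]}(z^m)\|_1=\sum_d\|c^{(d)}a^{[n]}\|_1$. Therefore
\begin{equation}\label{eq:polyphase}
\text{$c$ violates \eqref{eq:criterion}}\quad\Longleftrightarrow\quad c^{(0)},\dots,c^{(m-1)}\in\m S.
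\end{equation}

Fix an integer $N\geq2$ with $|k|\leq(m-1)(N-1)$ for all $k\in K$. Let $I=[-N,N]$, and let $\m V$ be the span of the $z^j$ with $-N\leq j<N$. For $k\in K$,
\[
\Big|\frac{t+k}m\Big|-(N-1)\leq\frac{|t|-(N-1)}m.
\]
Hence the maps $t\mapsto(t+k)/m$ send $I$ into its interior, and all sufficiently long compositions of them send a given bounded set into the interior of $I$. The exponents of $A_{n,w}q$ are integer parts of images of exponents of $q$ under $n$-fold compositions. It follows that
\begin{equation}\label{eq:absorb}
A_d\m V\subset\m V,\qquad\text{and, for each $q\in\m P$,}\quad A_{n,w}q\in\m V\text{ for all large $n$ and all $w$.}
\end{equation}
We put $\m E=\m S\cap\m V$.

\subsection{Relations forced by continuity}

\begin{prop}\label{prop:liouville}
If $\rho:\R\to\R$ is continuous, $T\rho=\rho$, and $q\in\m S$, then $q\cdot\rho$ is constant.
\end{prop}

Call a subspace $\m F\subset\m V$ \emph{invariant} if every $A_d$ maps it into itself. For such $\m F$ and $q\in\m V$, let
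\[
\Phi_n^{\m F}(q)=\sum_{w=0}^{m^n-1}\dist(A_{n,w}q,\m F),
\]
with distances taken in $\|\cdot\|_1$. This seminorm vanishes on $\m F$, and
\begin{equation}\label{eq:phi}
\Phi^{\m F}_{n+l}(q)=\sum_w\Phi_l^{\m F}(A_{n,w}q).
\end{equation}
We need the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:filtration}
There are invariant subspaces $\{0\}=\m F_0\subset\m F_1\subset\dots\subset\m F_J=\m E$ such that $\sup_n\Phi_n^{\m F_i}(q)<\infty$ for all $0\leq i<J$ and $q\in\m F_{i+1}$. Moreover, there are $C_0>0$ and $\Lambda>1$ such that
\begin{equation}\label{eq:expansion}
\Phi_n^{\m E}(q)\geq C_0\Lambda^n\,\dist(q,\m E)\qquad\text{for all }q\in\m V,\ n\in\N_0.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:liouville}]
We first treat $q\in\m F_i$, by induction on $i$. The case $i=0$ is trivial. Let $q\in\m F_{i+1}$, and fix $t,t'\in\R$. Choose $y_{n,w}\in A_{n,w}q+\m F_i$ of least norm. By \eqref{eq:transfer} and the induction hypothesis,
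\[
(q\cdot\rho)(t)-(q\cdot\rho)(t')=\sum_w\Big[(y_{n,w}\cdot\rho)\Big(\frac{t+w}{m^n}\Big)-(y_{n,w}\cdot\rho)\Big(\frac{t'+w}{m^n}\Big)\Big].
\]
All arguments of $\rho$ on the right lie in a compact interval independent of $n$. The right side is thus bounded in absolute value by $\Phi_n^{\m F_i}(q)$ times the modulus of continuity of $\rho$ on that interval at $|t-t'|m^{-n}$. This tends to zero, so $q\cdot\rho$ is constant.

This proves the statement on $\m E$. For general $q\in\m S$, take $n$ so large that all $A_{n,w}q$ lie in $\m E$, using \eqref{eq:absorb}, and apply \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(iii) in Theorem \ref{thm:criterion}]
Suppose that a nonzero $c$ supported in $K$ violates \eqref{eq:criterion}, and let $\rho$ be a continuous solution of \eqref{eq:twoscale}. By \eqref{eq:polyphase} and Proposition \ref{prop:liouville},
\[
\sum_{k\in K}c_k\,\rho\Big(\frac{t+k}m\Big)=\sum_{d=0}^{m-1}(c^{(d)}\cdot\rho)\Big(\frac{t+d}m\Big)
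\]
is constant in $t$. This relation omits the term $\rho(t)$, so $\sym(m,a)$ is not minimal for $\rho$.
\end{proof}

If $\rho\in C^r$ solves \eqref{eq:twoscale}, then $\rho^{(r)}$ solves it with mask $m^{-r}a$. When $m^r\geq\|a\|_1$, the slow ideal of that mask contains $1$, so $\rho^{(r)}$ is constant. In particular, every $C^\infty$ solution is a polynomial.

\section{The null-net condition for generic elements of a function space}\label{sec:generic}

In this section, $X$ is a real vector space of continuous functions on $\R$. A set is \emph{residual} if it contains a countable intersection of dense open sets.

\begin{definition}[Free families and free networks]
A finite family of affine maps $g_j:\R\to\R$ is \emph{$X$-free} if there is no nonzero $(c_j)$ with $\sum_jc_j\,\phi\circ g_j=0$ for all $\phi\in X$. A finite family of points $x_j\in\R$ is \emph{$X$-free} if there is no nonzero $(c_j)$ with $\sum_jc_j\phi(x_j)=0$ for all $\phi\in X$. A network is \emph{$X$-free} if, for every aligned set $U$ and all $\beta_u$ as in Definition \ref{def:reg}, the maps $t\mapsto\beta_ut+\theta_u$, $u\in U$, are $X$-free.
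\end{definition}

The next definition requires that every linear relation among values at generic points come from identities valid on the whole line.

\begin{definition}[Flexible space]\label{def:flexible}
The space $X$ is \emph{flexible} if there are a dense open set $\Omega\subset\R$, a countable group $G$ of invertible affine maps of $\R$, and a $G$-invariant residual set $\Gamma\subset\Omega$ with the following properties.
\begin{enumerate}
\item[(F1)] $X$ is a nonzero Fr\'echet space, convergence in $X$ implies locally uniform convergence on $\R$, and every element of $X$ is $C^1$ on $\Omega$.
\item[(F2)] If $x_1,\dots,x_J\in\Gamma$ lie in distinct $G$-orbits and, for each $j$, $(g_{j,l})_l$ is an $X$-free family in $G$, then the family of all points $g_{j,l}(x_j)$ is $X$-free.
\end{enumerate}
\end{definition}

\begin{prop}\label{prop:generic}
Let $X$ be flexible. Then all $\rho$ in a residual subset of $X$ have the following properties.
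\begin{enumerate}[(i)]
\item For every $X$-free network, the functions $\bm1$ and $\nm{v}$, $v\in V$, are linearly independent on every nonempty open subset of $\R^{\Vin}$.
\item For every $X$-free family $(g_j)$ of nonconstant affine maps, $\bm1$ and the $\rho\circ g_j$ are linearly independent.
\item $\rho$ is a nonlinearity and satisfies the null-net condition.
\end{enumerate}
\end{prop}

A single $\rho$ must work for uncountably many choices of weights. The next lemma, proved in the Appendix, allows this by treating the weights as unknowns.

\begin{lemma}\label{lem:avoid}
Assume (F1), and let $O_J$ be the set of $X$-free tuples in $\Omega^J$. Then $O_J$ is open, and all $\rho$ in a residual subset of $X$ have the following property. Whenever $1\leq D<J$ and $(x,y):\R^D\to\R^J\times\R^J$ is a polynomial map with rational coefficients, there is no $\xi\in\R^D$ with
\begin{equation}\label{eq:hit}
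x(\xi)\in O_J\qquad\text{and}\qquad\rho(x_j(\xi))=y_j(\xi),\quad j=1,\dots,J.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Fix $\rho$ in the residual set of Lemma \ref{lem:avoid}. We prove (i) by induction on the number $n$ of non-input nodes. Output nodes and output scalars play no role in (i), and the case $n=0$ is clear.

Let $n\geq1$, and let $u^*$ be a non-input node without outgoing edges. Deleting $u^*$ leaves an $X$-free network. By the induction hypothesis,
\begin{equation}\label{eq:IH}
\text{$\bm1$ and $\nm{v}$, $v\neq u^*$, are linearly independent on every nonempty open set.}
\end{equation}
If (i) fails, there are thus a nonempty open set $O\subset\R^{\Vin}$ and reals $\mu,\mu_v$ such that
\begin{equation}\label{eq:relation}
\nm{u^*}=\mu+\sum_{v\neq u^*}\mu_v\nm{v}\qquad\text{on }O.
\end{equation}
For each non-input node $u$, put $h_u=\theta_u+\sum_{v\in\pre(u)}\omega_{uv}\nm{v}$.

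\smallskip
\textit{Claim: For every $J\in\N$, there are $\bm t_1,\dots,\bm t_J\in O\cap\Q^{\Vin}$ such that the $nJ$ points $h_u(\bm t_j)$ lie in $\Omega$ and are $X$-free.}

\smallskip
\noindent\textit{Proof of Claim.} Write $u\sim u'$ if $h_{u'}=g\circ h_u$ for some $g\in G$. This is an equivalence relation. Suppose that $h_{u'}=g\circ h_u$ holds on some nonempty open set, and let $\beta$ be the slope of $g$. Since $u^*$ is not a parent of any node, \eqref{eq:IH} lets us compare coefficients. We obtain
\[
\pre(u')=\pre(u),\qquad\omega_{u'v}=\beta\,\omega_{uv},\qquad\theta_{u'}=g(\theta_u),
\]
so the identity holds everywhere. In particular, if $u\not\sim u'$, then $\{h_{u'}=g\circ h_u\}$ is closed and nowhere dense for every $g\in G$.

Choose a representative $u_0$ in each class, and write $h_u=g_u\circ h_{u_0}$, with $g_u\in G$, for $u\sim u_0$. The class is aligned, with $\kappa_v=\omega_{u_0v}$ and $\beta_ut+\theta_u=g_u(t+\theta_{u_0})$. Since the network is $X$-free, so is the family $(g_u)_{u\sim u_0}$.

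By \eqref{eq:IH} and since weights are nonzero, no $h_u$ is constant on a ball. It therefore maps every ball onto a nondegenerate interval. Hence preimages of closed nowhere dense sets under $h_u$ are nowhere dense, and preimages of residual sets are residual.

We now choose $\bm t_1,\dots,\bm t_J\in O$ successively so that the numbers $h_{u_0}(\bm t_j)$, over all representatives $u_0$ and all $j$, lie in $\Gamma$ and in distinct $G$-orbits. At each step, only a meagre set of points is excluded, by the preceding observations and the countability of $G$. By (F2), the points $h_u(\bm t_j)\in\Gamma$ are $X$-free. As $O_{nJ}$ is open and the $h_u$ are continuous, the $\bm t_j$ can be replaced by nearby rational points. This proves the Claim.

\smallskip
Let $D_0$ be the total number of weights, biases, and coefficients $\mu,\mu_v$, and apply the Claim with $J=D_0+1$. Regard these $D_0$ parameters as variables, and introduce further variables $y_{u,j}$ for the non-input nodes $u\neq u^*$ and $1\leq j\leq J$. For $v\in\Vin$, let $y_{v,j}$ be the rational constant $(\bm t_j)_v$. Define
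\[
y_{u^*,j}=\mu+\sum_{v\neq u^*}\mu_vy_{v,j},\qquad x_{u,j}=\theta_u+\sum_{v\in\pre(u)}\omega_{uv}y_{v,j}\quad(u\notin\Vin).
\]
The $nJ$ pairs $(x_{u,j},y_{u,j})$, $u\notin\Vin$, form a polynomial map with rational coefficients in $D_0+(n-1)J<nJ$ variables. Substitute the actual parameters and the values $y_{u,j}=\nm{u}(\bm t_j)$. Then $x_{u,j}=h_u(\bm t_j)$ and, by \eqref{eq:relation}, $\rho(x_{u,j})=y_{u,j}$ for all $nJ$ pairs. This contradicts Lemma \ref{lem:avoid} and proves (i).

For (ii), apply (i) to the network with one input and one node computing $\rho\circ g_j$ for each $j$. This network is $X$-free, because freeness passes to subfamilies and is unchanged by a common rescaling of the variable.

As $X\neq\{0\}$, the network with a single non-input node, computing $\rho(t)$, is $X$-free. By (i), $\rho$ is not affine. Next we show that every regular network is $X$-free. Otherwise, since $\rho\in X$, the functions $\rho(\beta_u\cdot+\theta_u)$ are linearly dependent for some aligned set $U$. Take a minimal subset of $U$ for which these functions and $\bm1$ are dependent. This subset is nonempty, and the dependence is an affine symmetry with all $\alpha_u\neq0$, contradicting regularity. Finally, a regular network with a non-input node has an output node with nonzero output scalar. By (i), its output map is not zero. This proves (iii).
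\end{proof}

\section{A flexible space of solutions and the proof of Theorem \ref{thm:criterion}}\label{sec:solutions}

We return to the notation of Section \ref{sec:growth}. The main result of this section is the following.

\begin{prop}\label{prop:flexible}
Let $r\in\N_0$. Suppose that condition (iii) of Theorem \ref{thm:criterion} holds, and that \eqref{eq:expansion} holds with some $C_0>0$ and $\Lambda>m^r$. Then there is a flexible space $X$ of $C^r$ solutions of \eqref{eq:twoscale} such that the maps $t\mapsto(t+k)/m$, $k\in K$, are $X$-free.
\end{prop}

We assume these hypotheses until the proposition is proved.

\subsection{A right inverse with an omitted digit}

Identify the dual of $\m V$ with $\R^{2N}$, equipped with the maximum norm. Let $\m W\subset\R^{2N}$ be the annihilator of $\m E$. It is the dual of $\m V/\m E$ and is invariant under the transposes $A_{n,w}^*$. Applying \eqref{eq:criterion} to a monomial gives $1\notin\m S$, so $\m W\neq\{0\}$. The following lemma is proved in the Appendix.

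\begin{lemma}\label{lem:inverse}
There exist $n\in\N$, an index $0\leq w^*<m^n$, and linear maps $B_w:\m W\to\m W$, $0\leq w<m^n$, such that
\[
\sum_wA_{n,w}^*B_w=\mathrm{id}_{\m W},\qquad\|B_w\|\leq\tfrac12m^{-nr},\qquad B_{w^*}=0.
\]
\end{lemma}

Fix these data and put $M=m^n$. For $f:I\to\R$ and $x\in[0,1]$, let $\vec f(x)=(f(x+j))_{-N\leq j<N}$. We use the spaces
\begin{align*}
Y&=\{f\in C^r(I):\ \vec f(x)\in\m W\text{ for all }x\in[0,1]\},\\
Y_0&=\{f\in Y\cap C^\infty(I):\ f\text{ vanishes near }\Z\cap I\},\\
Y_1&=\{f\in Y_0:\ f\text{ vanishes near }m^{-1}\Z\cap I\}.
\end{align*}
The space $Y$ is complete for the norm $\|f\|=\max_{0\leq j\leq r}\sup_I|f^{(j)}|$. By \eqref{eq:transfer},
\begin{equation}\label{eq:vector}
\overrightarrow{T^lf}(x)=\sum_wA_{l,w}^*\,\vec f\Big(\frac{x+w}{m^l}\Big).
\end{equation}
Thus $T$ is a bounded operator on $Y$, and $(T-1)Y_1\subset Y_0$.

Define $B:Y_0\to Y_0$ by
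\[
\overrightarrow{Bf}\Big(\frac{x+w}M\Big)=B_w\vec f(x),\qquad x\in[0,1],\quad0\leq w<M.
\]
The pieces fit together smoothly because $\vec f$ vanishes near $0$ and $1$. Lemma \ref{lem:inverse} and \eqref{eq:vector} give $T^nBf=f$ and $\|Bf\|\leq\frac12\|f\|$. We can therefore define $R:Y_0\to Y$ by
\[
Rf=(1+T+\dots+T^{n-1})\sum_{l\geq1}B^lf.
\]
It satisfies
\begin{equation}\label{eq:rightinverse}
(T-1)Rf=(T^n-1)\sum_{l\geq1}B^lf=f.
\end{equation}

The omitted digit $w^*$ makes this series locally finite on a dense open set. Put
\[
\Omega_0=\bigcup_{l\geq0}M^{-l}\Big(\Z+\Big(\frac{w^*}M,\frac{w^*+1}M\Big)\Big),\qquad
\Omega=\{t\in\R:\ m^et\in\Omega_0\text{ for }e=0,\dots,n-1\}.
\]
Both sets are dense and open and contain no integers. The set $\Omega_0$ is invariant under integer translations, and $Mt\in\Omega_0$ implies $t\in\Omega_0$. It follows that
\begin{equation}\label{eq:Omega}
t\in\Omega,\ k\in\Z\quad\Longrightarrow\quad(t+k)/m\in\Omega.
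\end{equation}
Let $G$ be the group of maps $t\mapsto m^lt+b$ with $l\in\Z$ and $b\in\Z[1/m]$. Let $\Gamma$ be the set of irrational $t$ with $Gt\subset\Omega$. This set is residual and $G$-invariant.

If $x\in[0,1)$ has base-$M$ digits $w_1,w_2,\dots$, then
\[
\overrightarrow{B^lf}(x)=B_{w_1}\cdots B_{w_l}\,\vec f\big(M^lx-\lfloor M^lx\rfloor\big).
\]
Every $t\in\Omega\cap I$ has a neighborhood on which the digit of the fractional part in some fixed position equals $w^*$. On that neighborhood, $B^lf$ vanishes for all large $l$, with a bound on $l$ independent of $f$. Together with \eqref{eq:Omega}, this proves two properties of $R$.
\begin{enumerate}
\item[(R1)] For $f\in Y_0$, the function $Rf$ is $C^\infty$ on $\Omega\cap I$.
\item[(R2)] For $t\in\Omega\cap I$, the functional $f\mapsto(Rf)(t)$ on $Y_0$ is a finite linear combination of evaluations at points of $Gt\cap I$.
\end{enumerate}

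\subsection{The relations among point values of solutions}

\begin{proof}[Proof of Proposition \ref{prop:flexible}]
Let
\[
X=\{\phi\in C^r(\R)\cap C^\infty(\Omega):\ T\phi=\phi,\ \ q\cdot\phi=0\text{ for all }q\in\m S\}.
\]
With the usual seminorms of $C^r(\R)$ and $C^\infty(\Omega)$, this is a Fr\'echet space.

For $f\in Y_1$, put $\phi_f=f-R(T-1)f\in Y$. By \eqref{eq:rightinverse}, $T\phi_f=\phi_f$ on $I$. On any bounded interval, $T^l\phi_f$ is defined for all large $l$ and does not depend on $l$. This extends $\phi_f$ to a $C^r$ solution of \eqref{eq:twoscale} on $\R$, which is smooth on $\Omega$ by (R1) and \eqref{eq:Omega}.

Let $q\in\m S$, and take $l$ so large that all $A_{l,w}q$ lie in $\m E$. As $\m W$ annihilates $\m E$, \eqref{eq:transfer} shows that $q\cdot\phi_f$ vanishes on $[0,1]$. Applying this to $z^jq$ for all $j\in\Z$, we see that it vanishes on $\R$. Hence $\phi_f\in X$.

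We now determine the relations among point values. By a measure we mean a finite real combination of point masses $\delta_x$. Set
\[
T^*\delta_x=\sum_{k\in K}a_k\delta_{(x+k)/m},\qquad\delta_x^q=\sum_jq_j\delta_{x+j}.
\]
Call the measures $(T^*-1)\delta_x$ and $\delta_x^q$, with $x\in\Gamma$ and $q\in\m S$, \emph{elementary}. Each of them annihilates $X$ and is supported in a single $G$-orbit.

\smallskip
\textit{Claim: A measure $\nu$ that is supported in $\Gamma$ and annihilates $X$ is a linear combination of elementary measures.}

\smallskip
\noindent\textit{Proof of Claim.} The difference $(T^*)^l\nu-\nu$ is such a combination, so we may assume that $\nu$ is supported in $\Gamma\cap I$. By (R2), there is a measure $\eta$ on $\Gamma\cap I$ with $\nu(Rf)=\eta(f)$ for all $f\in Y_0$. For $f\in Y_1$,
\[
0=\nu(\phi_f)=\nu(f)-\eta\big((T-1)f\big).
\]
Thus $\sigma=\nu-(T^*-1)\eta$ annihilates $Y_1$. Grouping the points of its support by fractional part, write $\sigma=\sum_i\delta_{x_i}^{q^i}$ with distinct $x_i\in\Gamma\cap(0,1)$ and $q^i\in\m V$. Let $v\in\m W$. Choose a smooth function $\chi$ on $[0,1]$ with $\chi(x_i)=1$ whose support avoids $m^{-1}\Z$ and the other $x_{i'}$. Testing $\sigma$ against the function $f\in Y_1$ with $\vec f=\chi v$ gives $\langle q^i,v\rangle=0$. As $v$ was arbitrary, $q^i\in\m E$. This proves the Claim.

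\smallskip
To verify (F2), let $x_j$ and $g_{j,l}$ be as in Definition \ref{def:flexible}, and suppose that $\sum_j\nu_j$ annihilates $X$, where $\nu_j=\sum_lc_{j,l}\delta_{g_{j,l}(x_j)}$. By the Claim, each $\nu_j$ is a combination of elementary measures supported in $Gx_j$. Since $x_j$ is irrational, the map $g\mapsto g(x_j)$ is injective on $G$. For $\phi\in X$ and $t\in\R$, we can thus define a function $\psi$ on $Gx_j$ by $\psi(g(x_j))=\phi(g(t))$. The equations defining $X$ show that every elementary measure on this orbit annihilates $\psi$. Hence
\[
\sum_lc_{j,l}\,\phi(g_{j,l}(t))=\nu_j(\psi)=0.
\]
As $\phi$ and $t$ were arbitrary and $(g_{j,l})_l$ is $X$-free, all $c_{j,l}$ vanish.

It remains to show that the maps $t\mapsto(t+k)/m$, $k\in K$, are $X$-free. This also gives $X\neq\{0\}$ and so completes (F1). Suppose that $\sum_{k\in K}c_k\phi((\cdot+k)/m)=0$ for all $\phi\in X$. Fix $x\in\Gamma$. By the Claim, $\nu=\sum_kc_k\delta_{(x+k)/m}$ is a combination of finitely many elementary measures on $Gx$.

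Say that the point $m^{-l}x+b$ of $Gx$ has \emph{level} $l$. Levels are well defined because $x$ is irrational, and $T^*$ raises them by one. For $L$ larger than all the levels involved, define a linear map $\Pi_L$ by $\Pi_L\delta_y=(T^*)^{L-l}\delta_y$, where $l$ is the level of $y$. Then, in total variation norm,
\[
\Pi_L(T^*-1)\delta_y=0,\qquad\|\Pi_L\delta_y^q\|=\|q\,a^{[L-l]}\|_1,\qquad\|\Pi_L\nu\|=\|c(z)\,a^{[L-1]}(z^m)\|_1.
\]
The finitely many polynomials $q$ that occur belong to $\m S$. Letting $L\to\infty$, we find that $c$ violates \eqref{eq:criterion}. By hypothesis, $c=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:criterion}}

\begin{prop}\label{prop:realize}
Under the hypotheses of Proposition \ref{prop:flexible}, $\sym(m,a)$ is an affine symmetry of a $C^r$ nonlinearity satisfying the null-net condition.
\end{prop}

\begin{proof}
Let $X$ be the space of Proposition \ref{prop:flexible}. By Baire's theorem, there is a $\rho\in X$ with the properties in Proposition \ref{prop:generic}. It is a $C^r$ nonlinearity, solves \eqref{eq:twoscale}, and satisfies the null-net condition. The functions $\bm1$ and $\rho((\cdot+k)/m)$, $k\in K$, are linearly independent. Hence every linear relation among these functions and $\rho$ is a multiple of \eqref{eq:twoscale}. All $a_k$ are nonzero, so $\sym(m,a)$ is minimal.
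\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
The implication (ii)$\Rightarrow$(i) is trivial, and (i)$\Rightarrow$(iii) was proved in Section \ref{sec:growth}. The implication (iii)$\Rightarrow$(ii) follows from Lemma \ref{lem:filtration} and Proposition \ref{prop:realize} with $r=0$.
\end{proof}

\section{Encoding recursively enumerable sets in masks}\label{sec:encoding}

Theorem \ref{thm:universal} will follow from the next proposition.

\begin{prop}\label{prop:encoding}
Let $H\subset\N$ be recursively enumerable. There exist an integer $m\geq2$ and a family of masks $a$, indexed by $p\in\N$, with a common support and with coefficients in $\Q(p)$, such that $a(1)>0$ and
\[
\m S=\{0\}\quad\text{if }p\in H,\qquad\qquad\m S=\m P\quad\text{if }p\notin H.
\]
\end{prop}

\subsection{An automaton with prescribed total weights}

A \emph{weighted automaton} with states $0,\dots,s-1$ is a finite family of real $s\times s$ matrices $M_\ell$, indexed by \emph{letters} $\ell$. We view $M_\ell(j,i)$ as the weight of a transition from $j$ to $i$, and the weight of a path is the product of the weights of its transitions. For a word $\tau=\ell_1\cdots\ell_n$, write $|\tau|=n$ and $M_\tau=M_{\ell_1}\cdots M_{\ell_n}$. Define
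\[
Z_n(j,i)=\sum_{|\tau|=n}|M_\tau(j,i)|,\qquad h_j=\sum_{n\geq1}\sum_iZ_n(j,i).
\]

\begin{lemma}\label{lem:automaton}
Let $H\subset\N$ be recursively enumerable. There is a weighted automaton with $s\geq4$ states and entries in $\Q(p)$, each entry being either identically zero or defined and nonzero on $\N$, such that the following hold for every $p\in\N$.
\begin{enumerate}[(i)]
\item No transition enters state $0$.
\item Some $M_\ell$ has exactly one nonzero entry, and the sum of all entries of all the $M_\ell$ is positive.
\item $h_j=1/(s-1)$ for all $j\neq0$.
\item $h_0=1/(s-1)$ if $p\notin H$, and $1/(s-1)<h_0<\infty$ if $p\in H$.
\end{enumerate}
\end{lemma}

The proof relies on the solution of Hilbert's tenth problem.

\begin{prop}[Davis--Putnam--Robinson--Matiyasevich \cite{Mat}]\label{prop:DPRM}
For every recursively enumerable $H\subset\N$, there are $d\in\N$ and $F\in\Z[x_0,\dots,x_d]$ such that a number $p\in\N$ belongs to $H$ if and only if $F(p,\bm x)=0$ for some $\bm x\in\N_0^d$.
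\end{prop}

\begin{proof}[Proof of Lemma \ref{lem:automaton}]
Take $F$ as in Proposition \ref{prop:DPRM}. Write $F^2-1=F_+-F_-$, where $F_\pm$ have nonnegative integer coefficients and degree at most $D$. Then
\begin{equation}\label{eq:sign}
p\notin H\quad\Longleftrightarrow\quad F_+(p,\bm x)\geq F_-(p,\bm x)\ \text{ for all }\bm x\in\N_0^d.
\end{equation}
Let $\bm\mu(x_0,\dots,x_d)$ be the row vector of all monomials of degree at most $D$, and write $F_\pm=\bm\mu f_\pm$ with nonnegative column vectors $f_\pm$. By the binomial theorem, increasing $x_\ell$ by one multiplies $\bm\mu$ on the right by a nonnegative integer matrix $P_\ell$, for $\ell=1,\dots,d$. For a possibly empty word $\tau$ in the letters $1,\dots,d$, let $\bm x(\tau)\in\N_0^d$ count the occurrences of each letter. Then
\[
\bm\mu(p,\bm0)\,P_\tau f_\pm=F_\pm(p,\bm x(\tau)).
\]

The states are the start state $0$, a sink, and two states $(\mu,+)$ and $(\mu,-)$ for each monomial $\mu$. Let $s$ be their number. With $\varepsilon,\kappa>0$ to be chosen, the letters and their transitions are as follows.
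\begin{itemize}
\item The letter $\mathsf{open}$ leads from $0$ to $(\mu,\pm)$ with weight $\kappa\,\mu(p,\bm0)$.
\item The letter $\ell\in\{1,\dots,d\}$ acts by $\varepsilon P_\ell$ on each of the two copies of the set of monomials.
\item The letter $\mathsf{close}$ leads from $(\mu,\pm)$ to the sink with weight $\pm\varepsilon f_\pm(\mu)$.
\item For each state $j\neq0$, the letter $\mathsf{pad}_j$ has a single transition, from $j$ to the sink.
\end{itemize}
Choose a rational $\varepsilon>0$ such that the absolute values of all entries of $M_1,\dots,M_d$ and $M_{\mathsf{close}}$ have sum less than $1/s$. Give $\mathsf{pad}_j$ the positive weight for which the absolute weights of all transitions leaving $j$ add up to $1/s$. In particular, the sink has a loop of weight $1/s$, which outweighs all negative entries together. Properties (i) and (ii) follow.

Let $j\neq0$. A path starting at $j$ visits at most one of the two copies. Hence paths from $j$ with the same label have weights of the same sign, and no cancellation occurs. Therefore $\sum_iZ_n(j,i)=s^{-n}$, which gives (iii).

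Now consider state $0$, and put $\pi(p)=1+p+\dots+p^D$. The absolute weights of all nonempty paths from $0$ add up to $2\kappa\pi(p)\,s/(s-1)$. Cancellation occurs only for the words
\[
\mathsf{open}\cdot\tau\cdot\mathsf{close}\cdot(\mathsf{pad}_{\mathrm{sink}})^l,\qquad\tau\in\{1,\dots,d\}^*,\quad l\geq0.
\]
For such a word, the paths through the two copies contribute $\pm\kappa\,\varepsilon^{|\tau|+1}s^{-l}F_\pm(p,\bm x(\tau))$. Using $|y-y'|=y+y'-2\min\{y,y'\}$ and summing over $l$, we obtain
\begin{equation}\label{eq:h0}
h_0=\frac{2\kappa s}{s-1}\Big[\pi(p)-\sum_\tau\varepsilon^{|\tau|+1}\min\big\{F_+(p,\bm x(\tau)),\,F_-(p,\bm x(\tau))\big\}\Big].
\end{equation}
If the minimum is replaced by $F_-$, the bracket becomes
\[
\Delta(p)=\pi(p)-\varepsilon\,\bm\mu(p,\bm0)\Big(\mathrm{id}-\varepsilon\sum_{\ell=1}^dP_\ell\Big)^{-1}f_-,
\]
which is a polynomial in $p$ with rational coefficients. The row sums of $\varepsilon\sum_\ell P_\ell$ and the entries of $\varepsilon f_-$ are less than $1/s$. Hence the Neumann series converges, and $\Delta(p)\geq\pi(p)\big(1-\frac1{s-1}\big)>0$ for $p\in\N$.

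Set $\kappa=1/(2s\Delta(p))$. Every element of $\N_0^d$ has the form $\bm x(\tau)$. By \eqref{eq:sign}, the bracket in \eqref{eq:h0} therefore equals $\Delta(p)$ if $p\notin H$ and exceeds it if $p\in H$. This proves (iv). The only entries depending on $p$ are the numbers $\kappa p^i$, $0\leq i\leq D$, which lie in $\Q(p)$ and are positive on $\N$.
\end{proof}

\subsection{From the automaton to a scalar mask}

\begin{proof}[Proof of Proposition \ref{prop:encoding}]
Take the automaton of Lemma \ref{lem:automaton}, and renumber its letters as $1,\dots,L$. Put $N=2^s$ and $m=4N(L+1)$, and define
\begin{equation}\label{eq:mask}
a(z)=\sum_{\ell=1}^L\ \sum_{j,i=0}^{s-1}M_\ell(j,i)\,z^{\,m2^i+4N\ell-2^j}.
\end{equation}
Distinct triples $(\ell,j,i)$ give distinct exponents. Thus the support does not depend on $p$, and $a(1)>0$ by Lemma \ref{lem:automaton}(ii). The exponents lie between $0$ and $m(N/2+1)\leq(m-1)(N-1)$, so this $N$ is admissible in Section \ref{sec:growth}.

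For a row vector $v\in\R^s$, let $q_v=\sum_jv_jz^{2^j}$, and write $e_j$ for the standard row vectors. Then
\[
q_v\,a=\sum_{\ell,j',j,i}v_{j'}M_\ell(j,i)\,z^{\,m2^i+(4N\ell+2^{j'}-2^j)}.
\]
The numbers in parentheses lie in $[0,m)$ and determine $\ell$. The differences $2^{j'}-2^j$, for $j'\neq j$, are nonzero and pairwise distinct. Consequently,
\begin{equation}\label{eq:digits}
A_dq_v=\begin{cases}
q_{vM_\ell},&d=4N\ell,\\
v_{j'}\,q_{e_jM_\ell},&d=4N\ell+2^{j'}-2^j,\quad j'\neq j,\\
0,&\text{for all other }d.
\end{cases}
\end{equation}
The first line runs the automaton. The second line restarts it in a different state.

\smallskip
\textit{Claim: $1\in\m S$ if and only if $p\notin H$.}

\smallskip
\noindent\textit{Proof of Claim.} Let $J$ be the $s\times s$ matrix with zeros on the diagonal and ones elsewhere, and let $\bm e$ be the column vector of ones. For $n\geq1$, define a column vector $y_n$ by $y_n(j)=\sum_\ell\|q_{e_jM_\ell}\,a^{[n-1]}\|_1$. By \eqref{eq:split} and \eqref{eq:digits},
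\begin{equation}\label{eq:onestep}
\|q_v\,a^{[n]}\|_1=\sum_\ell\|q_{vM_\ell}\,a^{[n-1]}\|_1+|v|\,Jy_n,
\end{equation}
where $|v|$ is taken entrywise. With $v=e_0$, this gives $\|a^{[n]}\|_1=\bm e^\top y_n$. Applying \eqref{eq:onestep} repeatedly to the terms defining $y_n$ gives the renewal equation
\[
y_n=Z_n\bm e+\sum_{l=1}^{n-1}Z_lJ\,y_{n-l}.
\]
Put $Z(x)=\sum_{n\geq1}x^nZ_n$, which is finite for $0<x\leq1$. All terms are nonnegative, so we obtain the following identity in $[0,\infty]$:
\begin{equation}\label{eq:generating}
\sum_{n\geq1}x^n\|a^{[n]}\|_1=\sum_{l\geq0}\bm e^\top\big(Z(x)J\big)^lZ(x)\,\bm e.
\end{equation}

Suppose that $p\notin H$. Every row sum of $Z(1)$ equals $1/(s-1)$, and $J\bm e=(s-1)\bm e$. Thus every row sum of $Z(x)J$ is at most $x$. The series \eqref{eq:generating} then converges for all $x<1$, which means that $1\in\m S$.

Suppose that $p\in H$, and let $Q=Z(1)J$. Then $Q\bm e=\bm e+\delta e_0^\top$, with $\delta=(s-1)h_0-1>0$. No transition enters state $0$, so $Q(j,0)=h_j>0$ for every $j$. Hence every coordinate of $Q^2\bm e=Q\bm e+\delta Qe_0^\top$ exceeds $1$. By monotone convergence, there is an $x\in(0,1)$ with $(Z(x)J)^2\bm e\geq\bm e$ coordinatewise. All coordinates of $Z(x)\bm e$ are positive, so \eqref{eq:generating} diverges at this $x$. Therefore $1\notin\m S$, and the Claim follows.

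\smallskip
If $p\notin H$, the Claim gives $\m S=\m P$. To finish, we show that $\m S\neq\{0\}$ implies $1\in\m S$. Let $0\neq q\in\m S$. Since $q\,a^{[n]}\neq0$, for every $n$ some $A_{n,w}q$ is nonzero. By \eqref{eq:absorb}, we may thus assume that $q\in\m V$.

Multiplying $q$ by the terms of \eqref{eq:mask} with letter $\ell$ produces exponents whose residues modulo $m$ lie in $(4N\ell-2N,\,4N\ell+N)$. These intervals are pairwise disjoint subsets of $[0,m)$. Choose a letter $\ell$ whose only nonzero entry is $M_\ell(j,i)$, and choose $k$ with $q_k\neq0$. For $d=4N\ell-2^j+k$, we get
\[
A_dq=q_k\,M_\ell(j,i)\,z^{2^i}.
\]
The ideal $\m S$ therefore contains a unit of $\m P$, and so it contains $1$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:universal} and \ref{thm:undecidable}}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Let $m$ and $a$ be given by Proposition \ref{prop:encoding}, and put $a^p=-m^ra$.

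If $p\in H$, the slow ideal of $a$ is zero, and hence so is that of $a^p$. By \eqref{eq:polyphase}, $a^p$ satisfies condition (iii) of Theorem \ref{thm:criterion}. Lemma \ref{lem:filtration} gives \eqref{eq:expansion} for $a$ with some $\Lambda>1$. Since $\m E=\{0\}$ for both masks, \eqref{eq:expansion} holds for $a^p$ with rate $m^r\Lambda>m^r$. Proposition \ref{prop:realize} now gives (i).

If $p\notin H$, let $\rho$ be a $C^r$ solution of \eqref{eq:twoscale} with mask $a^p$. Then $\rho^{(r)}$ is a continuous solution with mask $-a$, whose slow ideal contains $1$. By Proposition \ref{prop:liouville}, $\rho^{(r)}$ is constant, so $\rho$ is a polynomial. If it were nonzero, of degree $e$, comparing leading coefficients would give $1=-m^{r-e}a(1)<0$. Hence $\rho=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undecidable}]
By Theorem \ref{thm:criterion}, it suffices to treat realizability. Apply Theorem \ref{thm:universal} with $r=0$ and with $H$ the halting set. The computable map $p\mapsto a^p$ reduces $H$ to realizability.

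For the converse reduction, it suffices to show that the realizable rational masks can be enumerated. Consider the following statement, for $n\in\N$:
\begin{quote}
There is an invariant subspace $\m F\subset\m V$ with $\Phi_n^{\m F}\geq2\Phi_0^{\m F}$ on $\m V$, such that no nonzero $c$ supported in $K$ has $c^{(0)},\dots,c^{(m-1)}\in\m F$.
\end{quote}
The components $c^{(d)}$ of any $c$ supported in $K$ belong to $\m V$. If $\sym(m,a)$ is realizable, the statement holds for large $n$ with $\m F=\m E$, by \eqref{eq:polyphase} and \eqref{eq:expansion}. Conversely, if it holds for some $n$, then \eqref{eq:phi} gives $\Phi_{nl}^{\m F}\geq2^l\Phi_0^{\m F}$ for all $l$. Thus $\m E\subset\m F$, and $\sym(m,a)$ is realizable by \eqref{eq:polyphase} and Theorem \ref{thm:criterion}. Representing $\m F$ as the kernel of a real matrix turns the statement into a first-order sentence over the real field, computable from $n$ and $a$. Such sentences are decidable by Tarski's theorem \cite{Tarski}. Testing $n=1,2,\dots$ therefore terminates exactly for the realizable masks.

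Finally, suppose that the realizable masks with support $K$ formed a semialgebraic set. Its preimage under the rational map $p\mapsto a^p$, with $p$ now real, would be a finite union of points and intervals. Then $H$ would be finite or cofinite in $\N$, which is false.
\end{proof}

\section*{Appendix: proofs of the auxiliary lemmas}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:filtration}}

\begin{proof}
Set $\m F_0=\{0\}$ and $\m F_{i+1}=\{q\in\m V:\sup_n\Phi_n^{\m F_i}(q)<\infty\}$. By \eqref{eq:phi}, this is an increasing sequence of invariant subspaces. It stabilizes at some $\m F=\m F_J$. We prove \eqref{eq:expansion} with $\m F$ in place of $\m E$, and then show that $\m F=\m E$.

If $\m F=\m V$, the inequality is trivial. Otherwise, for every $q\notin\m F$, the sequence $\Phi_n^{\m F}(q)$ is unbounded. None of its terms is zero, since by \eqref{eq:phi} all later terms would then vanish. Let $b_n>0$ be the minimum of $\Phi_n^{\m F}$ on the unit sphere of $\m V/\m F$. By compactness, there is an $n_0$ such that each $q$ on this sphere satisfies $\Phi_l^{\m F}(q)>2$ for some $l\in\{1,\dots,n_0\}$. For $n\geq n_0$, \eqref{eq:phi} then gives $\Phi_n^{\m F}(q)\geq b_{n-l}\Phi_l^{\m F}(q)\geq2b_{n-l}$. Thus $b_n\geq2\min\{b_{n-1},\dots,b_{n-n_0}\}$, and by induction
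\[
b_n\geq2^{\lfloor n/n_0\rfloor}\min\{b_0,\dots,b_{n_0-1}\}.
\]
This is the required exponential bound. As $\|q\,a^{[n]}\|_1\geq\Phi_n^{\m F}(q)$, it also shows that $\m E\subset\m F$.

For the reverse inclusion, we prove by induction on $i$ that
\[
\|q\,a^{[n]}\|_1\leq C_i(n+1)^i\|q\|_1\qquad\text{for }q\in\m F_i,\ n\in\N_0,
\]
with constants $C_i$. This is trivial for $i=0$. Assume it for $i$, and let $\pi$ be a linear projection of $\m V$ with kernel $\m F_i$. Then $\pi A_d=\pi A_d\pi$, and $\|\pi q\|_1$ is bounded by a constant times $\dist(q,\m F_i)$. Fix $q\in\m F_{i+1}$. For digits $d_1,\dots,d_n$, put $u_l=A_{d_l}\cdots A_{d_1}q$, with $u_0=q$. Telescoping gives
\[
u_n=\pi u_n+A_{d_n}\cdots A_{d_1}(1-\pi)q+\sum_{l=1}^nA_{d_n}\cdots A_{d_{l+1}}(1-\pi)A_{d_l}\pi u_{l-1}.
\]
The range of $1-\pi$ is $\m F_i$. Taking norms, summing over all digits, and using the induction hypothesis, we obtain
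\[
\|q\,a^{[n]}\|_1\leq C\Big(\Phi_n^{\m F_i}(q)+(n+1)^i\|q\|_1+(n+1)^i\sum_{l=1}^n\Phi_{l-1}^{\m F_i}(q)\Big),
\]
with $C$ independent of $n$. The right side is $O((n+1)^{i+1})$. Applying this to a basis of $\m F_{i+1}$ completes the induction. Hence $\m F\subset\m E$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:avoid}}

\begin{proof}
A tuple $(x_1,\dots,x_J)$ is $X$-free if and only if the matrix $(\phi_l(x_j))_{j,l}$ is invertible for some $\phi_1,\dots,\phi_J\in X$. Hence $O_J$ is open.

Fix one of the countably many polynomial maps in the statement. Cover the open set $x^{-1}(O_J)$ by countably many compact balls $\m B$ contained in it, such that for each ball there are $\phi_1,\dots,\phi_J\in X$ with $\Psi(\xi)=(\phi_l(x_j(\xi)))_{j,l}$ invertible on $\m B$. It suffices to show that the set $X_{\m B}$ of all $\rho\in X$ satisfying \eqref{eq:hit} for some $\xi\in\m B$ is closed and has empty interior.

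It is closed because $\m B$ is compact and convergence in $X$ is locally uniform. Next, let $\rho\in X$ and $c\in\R^J$. We have $\rho+\sum_lc_l\phi_l\in X_{\m B}$ only if
\[
c=\Psi(\xi)^{-1}\big(y_j(\xi)-\rho(x_j(\xi))\big)_{j=1}^J\qquad\text{for some }\xi\in\m B.
\]
By (F1), the right side is a $C^1$ function of $\xi$ near $\m B$. Since $D<J$, it maps $\m B$ to a set of Lebesgue measure zero in $\R^J$. There are therefore arbitrarily small $c$ with $\rho+\sum_lc_l\phi_l\notin X_{\m B}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:inverse}}

\begin{proof}
Give $\m V/\m E$ the quotient norm $\|\cdot\|$, and let $D\geq1$ be its dimension. By \eqref{eq:expansion}, $\Phi_n^{\m E}(q)=\sum_w\|A_{n,w}q\|$ is also a norm on this space. Take $n$ with $m^n\geq2D$.

Choose an Auerbach basis $u_1,\dots,u_D$ for $\Phi_n^{\m E}$, by maximizing the absolute determinant among $D$-tuples of vectors with $\Phi_n^{\m E}(u_i)=1$. By Cramer's rule, the coordinates of any $q$ in this basis have absolute value at most $\Phi_n^{\m E}(q)$. Since $\sum_w\sum_i\|A_{n,w}u_i\|=D$, there is a $w^*$ with $\sum_i\|A_{n,w^*}u_i\|\leq Dm^{-n}\leq\frac12$. Therefore $\|A_{n,w^*}q\|\leq\frac12\Phi_n^{\m E}(q)$, and
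\[
\sum_{w\neq w^*}\|A_{n,w}q\|\geq\tfrac12C_0\Lambda^n\|q\|\qquad\text{for all }q\in\m V/\m E.
\]
Thus $q\mapsto(A_{n,w}q)_{w\neq w^*}$ embeds $\m V/\m E$ in an $\ell^1$-sum of copies of itself. For $v\in\m W$, the functional $(A_{n,w}q)_{w\neq w^*}\mapsto\langle q,v\rangle$ on the range has norm at most $2\|v\|/(C_0\Lambda^n)$. By the Hahn--Banach theorem, there are $v_w\in\m W$ with
\[
v=\sum_{w\neq w^*}A_{n,w}^*v_w,\qquad\|v_w\|\leq\frac{2\|v\|}{C_0\Lambda^n}.
\]
Apply this to a basis of $\m W$ chosen independently of $n$. Put $B_wv=v_w$ on that basis, extend linearly, and set $B_{w^*}=0$. Then $\sum_wA_{n,w}^*B_w=\mathrm{id}_{\m W}$, and $\|B_w\|\leq C\Lambda^{-n}$ with $C$ independent of $n$ and $w$. Since $\Lambda>m^r$, this is at most $\frac12m^{-nr}$ for large $n$.
\end{proof}

\end{document}
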